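# Short Rollouts, Sharp Limits: Minimax Return Gaps for Tabular Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of CLARE (Yue et al., 2023) rolls a dynamics model out over the whole horizon, whereas its implementation branches five-step rollouts from dataset states. We determine what $k$-step exploration of this kind can achieve in finite MDPs. Consider $S$ states, effective horizon $H$, a known initial distribution, and $k\le\min\{H,S/2\}$. The data are $N$ i.i.d. tuples from a deterministic expert and $M$ from a behavior policy that covers the expert within a factor $C\ge2$. Put $n=N+M/C$.

If the model is exact for $k$ steps from the data and from the initial distribution, the minimax return gap is, up to universal constants,
$$\min\Big\{1,\ \frac{HS}{N},\ \sqrt{\frac SN}+\frac{HS}{nk^2}\Big\}.$$
The quadratic gain in $k$ is fragile. If the model can accumulate error $\eta\le S/n$ over those steps, $k^2$ becomes $k\min\{k,\log(e+S/(n\eta))\}$. For a perfect simulator limited to $Q$ rollouts, with $Q$ at least a fixed polynomial in the problem size, it becomes $k\min\{k,\log Q\}$. The lower bounds hold for every learner, even with an optimal expert. The better of behavior cloning and a linear program attains them.

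## 1 Introduction

Offline inverse reinforcement learning (IRL) infers an expert's objective from logged transitions and is commonly judged by the policy it produces. Its main difficulty is that this policy reaches states missing from the logs. CLARE (Yue et al., 2023) counters this by exploiting diverse data and exploring a learned dynamics model. For a perfect model and a deterministic expert, its Theorem 4.2 gives occupancy matching a return gap of $O(\sqrt{S/N})$, with no dependence on the horizon.

That guarantee concerns full-length rollouts. Learned models are usually trusted only near the data, and CLARE's implementation uses rollouts of length $5$ at effective horizon $100$. This leads to our question: *"How much is a model worth if it can be followed for only $k$ steps beyond the data?"*

In the tabular setting of Section 2, we show that a sufficiently accurate model divides the compounding error by
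$$k\cdot\min\{k,\ \text{logarithm of its precision}\},$$
and that no reward weighting, regularizer or other algorithmic choice does better in the worst case.

The two factors have different origins. To hide a decision from short rollouts, an environment places it at the end of a corridor that the data miss. The expert must spend about $k$ steps in the corridor, so it must enter rarely or the data would find it. This gives the first factor. The corridor must also contain many *distinct* states, since otherwise a lucky rollout crosses it quickly. This limits the number of corridors and gives the second factor.

The main technical step is to show that no other environment is harder. We prove a compression lemma for Markov chains. It shortens long paths with repeated visits at a cost in probability that does not depend on the size of the chain.

## 2 Preliminaries

**Markov decision process.** An MDP has at most $S$ states, $A$ actions, dynamics $T$, initial distribution $\mu$, discount $\gamma$, and an unknown reward with $|R|\le1$. Let $H\doteq1/(1-\gamma)$. A policy has occupancy measure $\rho^\pi(s,a)\doteq(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ and return $J(\pi)\doteq\langle\rho^\pi,R\rangle$. We also write $\rho^\pi(s)$ for the state marginal. The *return gap* is $J(\pi^E)-J(\pi)$. The learner knows $\mu$ and all numerical parameters.

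**Offline data.** The dataset $\mathcal D$ consists of independent tuples $(s,a,s')$ with $s'\sim T(\cdot|s,a)$. In $N\ge1$ of them, $(s,a)$ is drawn from the occupancy $\rho^E$ of a stationary expert $\pi^E$. Their empirical distribution is $\tilde\rho^E$. In the other $M\ge0$, it is drawn from a behavior occupancy $\rho^B$ with $\rho^E\le C\rho^B$. Put $n\doteq N+M/C$.

**Branched rollouts.** A *data state* is a state occurring in some tuple. An *admissible start* is a data state or the distribution $\mu$. For a model $\widehat T$, let $\epsilon(s,a)\doteq D_{\rm TV}(T(\cdot|s,a),\widehat T(\cdot|s,a))$. We call $\widehat T$ **$(k,\eta)$-accurate** if
$$\mathbb E_{\widehat T,\pi}\Big[\sum_{h=0}^{k-1}\epsilon(s_h,a_h)\Big]\le\eta$$
for every admissible start and every policy, including nonstationary ones. The learner receives $\mathcal D$ and a full description of such a model. The rule that produces the model is part of the instance and may depend on the data.

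**Conventions.** Throughout, $S\ge10$, $A,H,C\ge2$, and $k$ is an integer with $1\le k\le\min\{H,S/2\}$. The symbols $\gtrsim$ and $\asymp$ hide only universal constants. Define
$$L\doteq\min\Big\{k,\ \log\Big(e+\frac{S}{n\eta}\Big)\Big\},\qquad \Phi(u)\doteq\min\Big\{1,\ \frac{HS}N,\ \sqrt{\frac SN}+u\Big\},$$
with $L=k$ when $\eta=0$.

## 3 COBRA: certified occupancy matching with branched rollouts

The algorithm for our upper bounds trusts a state-action pair to the extent that short rollouts can reach it. It has two ingredients. All variables are nonnegative.

***(I) Partial occupancy.*** We choose a measure $\rho$ that obeys the model's flow constraints but may lose mass:
$$\sum_a\rho(s,a)\le(1-\gamma)\mu(s)+\gamma\sum_{s',a'}\widehat T(s|s',a')\rho(s',a').\tag{1}$$

***(II) Rollout certificate.*** We choose a weight $\lambda_0$ for $\mu$, weights $\lambda(s)$ supported on data states, and flows $\nu_0,\dots,\nu_{k-1}$ that cover $\rho$:
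$$\begin{gathered}\sum_a\nu_0(s,a)=\lambda_0\mu(s)+\lambda(s),\qquad \rho\le\sum_{h<k}\nu_h,\\ \sum_a\nu_{h+1}(s,a)=\sum_{s',a'}\widehat T(s|s',a')\nu_h(s',a').\end{gathered}\tag{2}$$

With $\Lambda\doteq\lambda_0+\sum_s\lambda(s)$, COBRA minimizes
$$F\doteq\sum_{s,a}\big(\tilde\rho^E(s,a)-\rho(s,a)\big)_++H\eta\Lambda$$
subject to (1) and (2). It returns $\pi(a|s)\propto\rho(s,a)$, choosing arbitrarily at states of zero mass. This is a linear program with $O(kSA)$ variables. It needs neither $C$ nor the pointwise errors $\epsilon$.

## 4 Theoretical analysis

We first bound what any learner can achieve and then match that bound. All proofs are in Appendix A.

### 4.1 The limit of exploration

**Theorem 4.1.** *For every $\eta\ge0$ and every learner, there is an instance with a deterministic optimal expert and a $(k,\eta)$-accurate model on which*
$$\mathbb E[J(\pi^E)-J(\pi)]\gtrsim\Phi\Big(H\min\Big\{\frac\eta k,\frac Sn\Big\}+\frac{HS}{nkL}\Big).$$
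*This holds even if the learner is told every $\epsilon(s,a)$ and may return a history-dependent policy.*

***Remarks.*** CLARE's theoretical weights are computed from the data and the errors $\epsilon$, so the theorem applies to them. In our instances the model is exact on all data pairs. The closed-form optimum of Yue et al. (2023, Theorem 4.3) is then $\hat\rho^*=\tilde\rho^E$, at which their bound has mean at most $\sqrt{S/N}$. For $\eta=0$, $M=0$ and $N=\lceil HS/k^2\rceil$, this value is at most $k/\sqrt H$, yet every learner has worst-case gap $\Omega(1)$.

No algorithm can therefore guarantee that optimum. This is consistent with their Theorem 4.2, because $\hat\rho^*$ is obtained by minimizing over all distributions and need not be an occupancy measure of $\widehat T$.

### 4.2 Attaining the limit

Fix an integer $b\ge1$. For a finite state sequence $w$ with $v_w(s)$ visits to $s$, define its *size*
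$$\|w\|\doteq\sum_s\min\big\{v_w(s),\sqrt{b\,v_w(s)}\big\}.$$
Size is at most the number of entries, is monotone in the visit counts, and is subadditive under concatenation. The next two lemmas show that paths of small size can be reproduced by short rollouts, while paths of large size rarely avoid the data.

**Lemma 4.1 (Compression).** *Let $P$ be a finite stochastic matrix, and let $P(w)$ be the product of the transition probabilities along $w$. For all states $x,y$ and all $z>0$,*
$$\sum_{w:\,x\to y,\ \|w\|\le z}P(w)\ \le\ e^{2z/b}\sum_{0\le h\le\sqrt2z-1}P^h(x,y).$$

Let $(X_t,A_t)_{t\ge0}$ be an expert trajectory under $T$, independent of the data. Let $\tau$ be an independent time with $\Pr(\tau\ge t)=\gamma^t$. For $r\ge1$, cut $(X_t)$ into consecutive *blocks*, ending each as soon as its size is at least $r$. Every block has at least $r$ entries and size below $r+1$.

**Lemma 4.2 (Missing blocks).** *Let $\zeta_1$ be the final time of the first block containing no data state, or $\infty$ if there is none. Then*
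$$\Pr(\zeta_1\le\tau)\le\frac{bHS}{e\,n\,r^2}.$$

Taking $r\asymp k$ and $b\asymp k/L$ balances the two lemmas.

**Theorem 4.2.** *For every stationary expert and every $(k,\eta)$-accurate model, COBRA satisfies*
$$\mathbb E[J(\pi^E)-J(\pi)]\le4\,\mathbb E D_{\rm TV}(\tilde\rho^E,\rho^E)+170\,\frac Hk\Big(\eta+\frac S{nL}\Big).$$
*The first term is at most $2\sqrt{SA/N}$, and at most $2\sqrt{S/N}$ for a deterministic expert.*

**Corollary 4.1.** *Suppose $\eta\le kS/n$ or $M=0$. Over instances with a deterministic expert and a $(k,\eta)$-accurate model,*
$$\inf_{\rm learner}\ \sup_{\rm instance}\ \mathbb E[J(\pi^E)-J(\pi)]\asymp\Phi\Big(\frac{H\eta}k+\frac{HS}{nkL}\Big).$$

***Remarks.*** For $\eta\le S/n$ we have $\eta L\le2S/n$, so the term $H\eta/k$ is absorbed. Diverse data and exploration then enter only through the product $(N+M/C)\,kL$, which gives their worst-case exchange rate.

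With $\eta=0$ and $M=0$, a sufficiently small gap $\delta$ requires
$$N\asymp\min\Big\{\frac{HS}\delta,\ \frac S{\delta^2}+\frac{HS}{k^2\delta}\Big\}.$$
Thus $O(S/\delta^2)$ tuples suffice exactly when $k\gtrsim\sqrt{H\delta}$, a length far below the horizon.

## 5 Implementation with a rollout budget

Implementations access the model by sampling. Suppose now that the learner has a *perfect* simulator, in which it may run $Q$ adaptively chosen rollouts of $k$ transitions each. Every rollout must begin at an admissible start. Put $L_Q\doteq\min\{k,\log Q\}$.

**Theorem 5.1.** *For every $Q\ge3$ and every such learner, some instance with a deterministic optimal expert has*
$$\mathbb E[J(\pi^E)-J(\pi)]\gtrsim\Phi\Big(\frac{HS}{nkL_Q}\Big).$$
*If $Q\ge(SAH(N+M))^{16}$, some learner attains this rate, up to a universal constant, for all deterministic experts.*

Once the budget exceeds this polynomial, more rollouts help only logarithmically. The full factor $k^2$ needs $\log Q\gtrsim k$.

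## 6 Related work

**Offline IRL and imitation.** Rajaraman et al. (2020; 2021) give minimax bounds for episodic imitation when the dynamics are inaccessible or fully known. We use their devices of missing mass and an absorbing failure state. MILO (Chang et al., 2021) and CLARE bound the gap by pointwise model errors integrated over full-horizon occupancies. Neither determines how the gap depends on rollout length. COBRA combines their pessimism with the linear programming formulation of Syed et al. (2008). Swamy et al. (2023) use resets to expert states to make online IRL efficient. Ke et al. (2024) use locally accurate models to generate corrective labels, and bound the error of those labels.

**Short rollouts.** Janner et al. (2019) analyze branched rollouts in forward RL. The closest conceptual predecessor of this work is Sims et al. (2024). They point out the mismatch between full-horizon theory and truncated rollouts, and show that existing offline RL methods fail at "edge-of-reach" states even with a perfect model. Our bounds concern imitation and apply to all learners. To our knowledge, the factors $k^2$, $kL$ and $kL_Q$ are new.

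**Proof techniques.** Decomposing a path into loops is classical, and Norris et al. (2014) use it to bound hitting-time probabilities. Lemma 4.1 erases only some loops, leaving enough visits to record where the erasure happened. Our lower bounds use Assouad's averaging argument. The exploration step in Theorem 5.1 follows R-max (Brafman and Tennenholtz, 2002).

## 7 Conclusion

We determined, up to constants, how far branched rollouts can reduce the return gap in the regimes of Corollary 4.1 and Theorem 5.1. The results concern finite MDPs, i.i.d. tuples and the returned policy. They do not address transfer of a learned reward. The sharp rate remains open for stochastic experts, for small rollout budgets, and when both $M>0$ and $\eta>kS/n$.

## A Proofs

### A.1 Proof of Theorem 4.1

We use actions $+$ and $-$. Any further actions are copies of $-$. Each family below is indexed by a uniformly random $\theta\in\{+,-\}^W$.

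**The corridor family.** Fix an integer $0\le m\le k$ and let
$$W=\Big\lfloor\frac{S-4}{m+1}\Big\rfloor\ge\frac S{4(m+1)}.$$
There are a gate, a hub, an absorbing goal, an absorbing sink, and $W$ corridors. Corridor $i$ has $m$ waiting states followed by a decision state $d_i$.

- The process starts at the gate. Action $+$ leads to the hub and $-$ to the sink.
- Under any action, the hub enters each corridor with probability $q$ and otherwise stays put.
- Under any action, a waiting state advances with probability $p=m/(8k)$ and otherwise stays put.
- At $d_i$, action $\theta_i$ leads to the goal and the other action to the sink.

The reward is $0$ at the sink and $1$ elsewhere. The expert plays $\theta_i$ at $d_i$ and $+$ elsewhere, so it is optimal with return $1$. The behavior policy differs only in playing $+$ at the gate with probability $1/C$. Hence $\rho^B=\rho^E/C$ on the support of $\rho^E$.

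A passage through a corridor has mean duration $t_m$, where $t_0=1$ and $t_m=8k+1$ for $m\ge1$. We require
$$q\le q_m\doteq\min\Big\{\frac1{HW},\ \frac1{2n(t_m+1)}\Big\}.$$
An expert tuple contains a state of corridor $i$ with probability at most $q(t_m+1)$. For a diverse tuple this bound is divided by $C$. So each corridor is *untouched*, meaning free of data states, with probability at least $1/2$.

Consider a rollout started outside corridor $i$. To act at $d_i$ during steps $0,\dots,k-1$, it must enter the corridor and advance $m$ times. Under any policy, this has probability at most
$$kq\binom km p^m\le kq\,(e/8)^m\le kq\,e^{-m},\quad\text{and probability }0\text{ if }m=k.\tag{3}$$

**Lemma A.1.** *Suppose that for each $i$ there is a set $E_i$ of learner observations with $\Pr(E_i)\ge1/4$, such that flipping $\theta_i$ does not change the probability of any observation in $E_i$. Then the expected gap is at least $2^{-23}HWq$.*

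*Proof.* The gap equals $\mathbb E[\gamma^{t_\bot}]$, where $t_\bot$ is the arrival time at the sink. Playing $-$ at the gate gives the largest possible gap, so we may assume the policy plays $+$.

Let $\sigma$ be the arrival time at a decision state. The law of the states up to $\sigma$ depends on neither $\theta$ nor the policy. Given an observation in $E_i$, the sign $\theta_i$ is uniform, so the action at $d_i$ is wrong with probability $1/2$. Summing over corridors, the expected gap is at least $\frac18\mathbb E\gamma^{\sigma+1}$.

Write $\sigma=1+G+U$, where $G$ and $U$ are the independent times spent at the hub and in waiting states. Since $Wq\le1/H$,
$$\mathbb E\gamma^G=\frac{\gamma Wq}{1-\gamma+\gamma Wq}\ge\frac{\gamma HWq}2.$$
Jensen's inequality gives $\mathbb E\gamma^U\ge\gamma^{8k}\ge\gamma^{8H}\ge4^{-8}$. The claim follows from $\gamma\ge1/2$. ∎

Let $\widehat T=T$, except that at the decision states of untouched corridors every action leads to the goal or the sink with equal probability. Then $\epsilon=1/2$ at these states and $\epsilon=0$ elsewhere. Lemma A.1 applies to the observation $(\mathcal D,\widehat T,\epsilon)$, with $E_i$ the event that corridor $i$ is untouched. No admissible start lies in an untouched corridor. By (3), the model is therefore $(k,Wkqe^{-m})$-accurate, and it is $(k,0)$-accurate if $m=k$.

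**First bound.** Take $m=\lceil L\rceil\le\min\{k,2L\}$ and $q=q_m$. If $m<k$, then $L=\log(e+S/(n\eta))$ and $Wkqe^{-m}\le(S/n)e^{-L}\le\eta$. So the model is $(k,\eta)$-accurate in either case. Since $W\ge S/(8m)$ and $t_m+1\le10k$, the gap is
$$\gtrsim HWq_m\ge\min\Big\{1,\frac{HS}{160\,nkm}\Big\}\gtrsim\min\Big\{1,\frac{HS}{nkL}\Big\}.\tag{4}$$

**Second bound.** For $\eta>0$, take $m=0$ and $q=\min\{q_0,\eta/(kW)\}$. The model is $(k,\eta)$-accurate, and the gap is
$$\gtrsim\min\{1,\ HS/n,\ H\eta/k\}.\tag{5}$$

**Third bound.** We use a different family, with known dynamics and $\widehat T=T$. Take $W=\lfloor S/3\rfloor$ triples $(d_i,g_i^+,g_i^-)$. Action $\pm$ at $d_i$ leads to the absorbing state $g_i^\pm$. Set
$$\beta=\tfrac1{16}\min\{1,\ HW/N,\ \sqrt{W/N}\},\qquad\mu(d_i)=\frac\beta W,\qquad\mu(g_i^\pm)=\frac{1-\beta}{2W}.$$
The reward is $1$ at each $g_i^{\theta_i}$ and $0$ elsewhere. The optimal expert plays $\theta_i$ at $d_i$ and $+$ elsewhere. The behavior policy instead plays a uniform sign at $d_i$. It does not depend on $\theta$, and $\rho^E\le2\rho^B$.

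Flipping $\theta_i$ moves expert mass $\beta/(HW)$ between the two actions at $d_i$, and mass $\gamma\beta/W$ between $g_i^+$ and $g_i^-$. Let $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Using $(\sqrt{u+v}-\sqrt u)^2\le v^2/(4u)$, the two laws of one expert tuple satisfy
$$\mathsf h^2\le\frac{2\beta}{HW}+\frac{2\beta^2}W\le\frac1{4N}.$$
Now $\mathsf h^2$ is subadditive over products, and $D_{\rm TV}\le\mathsf h$. The two dataset laws are thus within total variation $1/2$, and the learner errs at each $d_i$ with probability at least $1/4$. Each error costs $\gamma\beta/W$, so the gap is at least
$$\gamma\beta/4\gtrsim\Phi(0).\tag{6}$$

Finally, $\Phi(u_1+u_2)\le\Phi(0)+\min\{1,u_1\}+\min\{1,u_2\}$. The largest of (4), (5) and (6) therefore proves the theorem. ∎

### A.2 Proof of Lemma 4.1

For each state $s$, define a path map $\varphi_s$ and a weight $\kappa_s$.

- If $v_w(s)<b$, put $\varphi_s(w)=w$ and $\kappa_s(w)=1$.
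- Otherwise let $j=\lfloor v_w(s)/b\rfloor$ and $\kappa_s(w)=1/(j(j+1))$. Obtain $\varphi_s(w)$ by deleting all entries after the first visit to $s$, up to and including visit number $(j-1)b+1$.

The map preserves endpoints and increases no visit count. In the second case it leaves between $b$ and $2b-1$ visits to $s$. We claim that for every path $w'$,
$$\sum_{w:\,\varphi_s(w)=w'}\kappa_s(w)P(w)\le P(w').\tag{7}$$
If $v_{w'}(s)<b$, the only preimage is $w'$ itself. Otherwise, each preimage with parameter $j$ arises by inserting $(j-1)b$ first-return loops at the first visit to $s$. The first-return loops at $s$ have total probability at most $1$, so these preimages have total probability at most $P(w')$. Since $\sum_{j\ge1}1/(j(j+1))=1$, (7) follows.

Apply the maps once for each state, in a fixed order. Let $\varphi$ be the composition and $\kappa(w)$ the product of the weights encountered. Iterating (7) gives
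$$\sum_{w:\,\varphi(w)=w'}\kappa(w)P(w)\le P(w').\tag{8}$$

Counts never increase, so only states with $u\doteq v_w(s)/b\ge1$ contribute to $1/\kappa(w)$. Each contributes at most $(1+u)^2\le e^{2\sqrt u}$. Hence $1/\kappa(w)\le e^{2\|w\|/b}$.

The path $\varphi(w)$ has at most $\sum_s\min\{v_w(s),2b\}\le\sqrt2\|w\|$ entries. Summing (8) over paths $w':x\to y$ with at most $\sqrt2z$ entries proves the lemma. ∎

### A.3 Proof of Lemma 4.2

Condition on the trajectory and $\tau$. A block $w$ with state set $V$ contains no data state with probability at most
$$(1-\rho^E(V))^N\Big(1-\frac{\rho^E(V)}C\Big)^M\le e^{-n\rho^E(V)}\le\frac1{en\rho^E(V)}.$$
By Cauchy–Schwarz,
$$r^2\le\|w\|^2\le b\Big(\sum_{s\in V}\sqrt{v_w(s)}\Big)^2\le b\,\rho^E(V)\sum_{s\in V}\frac{v_w(s)}{\rho^E(s)}.$$
A union bound over the blocks completed by time $\tau$ gives
$$\Pr(\zeta_1\le\tau)\le\frac b{enr^2}\,\mathbb E\sum_{t\le\tau}\frac1{\rho^E(X_t)}.$$
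The expected number of visits to $s$ by time $\tau$ is $H\rho^E(s)$, so the last expectation is at most $HS$. ∎

### A.4 Proof of Theorem 4.2

Fix the data and the model, and write $\Delta=D_{\rm TV}(\tilde\rho^E,\rho^E)$.

**Step 1: the objective bounds the gap.** Take any feasible point. If $\Lambda>0$, the measures $\nu_h/\Lambda$ are the marginals of a rollout from a mixture of admissible starts, under the policy $\pi_h(a|s)\propto\nu_h(s,a)$. If $\Lambda=0$, then $\rho=0$. In both cases,
$$\langle\rho,\epsilon\rangle\le\eta\Lambda.\tag{9}$$

Let $\pi$ be the policy induced by $\rho$. Let $d,d^\pi$ be the state marginals of $\rho,\rho^\pi$, and let $P_\pi,\widehat P_\pi$ be its true and model state kernels. Subtracting the true flow equation from (1) gives
$$d-d^\pi\le\gamma(d-d^\pi)P_\pi+\gamma\,d(\widehat P_\pi-P_\pi).$$
Take positive parts and sum over states. With $u=\sum(d-d^\pi)_+=\sum(\rho-\rho^\pi)_+$, we get $u\le\gamma u+\gamma\langle\rho,\epsilon\rangle$, so $u\le H\eta\Lambda$. Consequently,
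$$J(\pi^E)-J(\pi)\le2\sum(\rho^E-\rho^\pi)_+\le2\Delta+2F.\tag{10}$$
It remains to exhibit a feasible point with small $F$.

**Step 2: a stopped expert.** For $k\ge6$, take $\zeta_1$ from Lemma 4.2 with $r=k/6$ and $b=\lceil4k/L\rceil\le5k/L$. For $k\le5$, let $\zeta_1$ be the first time that $X_t$ is not a data state.

Independently mark each transition $(s,a,s')$ of the trajectory with probability $(1-\widehat T(s'|s,a)/T(s'|s,a))_+$. From $(s,a)$, an unmarked move to $s'$ then has probability $\min\{T,\widehat T\}(s'|s,a)$, and a mark has probability $\epsilon(s,a)$. Let $\zeta_2$ be the arrival time of the first marked transition, and put $\zeta=\min\{\zeta_1,\zeta_2\}$. Define
$$\rho(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(X_t=s,\ A_t=a,\ t<\zeta).$$

The event $\{t<\zeta\}$ is determined before $A_t$ is drawn, so $\rho(s,a)=d(s)\pi^E(a|s)$, where $d$ is the state marginal. Unmarked moves are dominated by $\widehat T$, so (1) holds. Also $\rho\le\rho^E$, and
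$$\sum(\rho^E-\rho)=\Pr(\zeta\le\tau)\le\Pr(\zeta_1\le\tau)+\sum_t\gamma^{t+1}\mathbb E\big[\mathbf 1\{t<\zeta\}\,\epsilon(X_t,A_t)\big].$$
The last sum equals $\gamma H\langle\rho,\epsilon\rangle$. By (9), any certificate of mass $\Lambda$ for this $\rho$ gives $F\le\Delta+\Pr(\zeta_1\le\tau\mid\mathcal D)+2H\eta\Lambda$. By (10), COBRA's output then satisfies
$$J(\pi^E)-J(\pi)\le4\Delta+2\Pr(\zeta_1\le\tau\mid\mathcal D)+4H\eta\Lambda.\tag{11}$$

**Step 3: a certificate for $k\ge6$.** Number the blocks from $1$. Let $\sigma_0=0$. For $i\ge1$, let $\sigma_i$ be the first time in block $i$ at which $X$ is a data state, or $\infty$ if there is none. These are stopping times, and $\sigma_i\ge(i-1)r$. Terms with $\sigma_i=\infty$ are read as zero below.

Suppose $t<\zeta$ lies in block $i+1$. Then $\sigma_i\le t$, and the path $(X_{\sigma_i},\dots,X_t)$ is unmarked and has size at most $2(r+1)\le2k/3$. Put $\widehat P=\widehat P_{\pi^E}$ and $K=e^{4k/(3b)}\le e^{L/3}$. The strong Markov property, the bound $\gamma^t\le\gamma^{\sigma_i}$, and Lemma 4.1 with $z=2k/3$ give
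$$d(y)\le K(1-\gamma)\sum_{i\ge0}\mathbb E\Big[\gamma^{\sigma_i}\sum_{h<k}\widehat P^h(X_{\sigma_i},y)\Big].$$
Thus (2) holds if the $\nu_h$ are the flows of $\pi^E$ in $\widehat T$ from the weights
$$\lambda_0=K(1-\gamma),\qquad\lambda(x)=K(1-\gamma)\sum_{i\ge1}\mathbb E\big[\gamma^{\sigma_i}\mathbf 1\{X_{\sigma_i}=x\}\big].$$
Since $\gamma^r\le1/(1+r/H)$ and $k\le H$,
$$\Lambda\le\frac KH\Big(1+\frac1{1-\gamma^r}\Big)\le K\Big(\frac2H+\frac6k\Big)\le\frac{8K}k.$$
Moreover $L\le e^{2L/3}$, so $\eta K\le\eta e^L/L\le(e\eta+S/n)/L$. By Lemma 4.2, the last two terms of (11) have expectation at most
$$\frac{360}e\cdot\frac{HS}{nkL}+\frac{32H}k\Big(e\eta+\frac S{nL}\Big)\le170\,\frac Hk\Big(\eta+\frac S{nL}\Big).$$

**Step 4: a certificate for $k\le5$.** Here $d$ is supported on data states. Take $\lambda=d$ and $\lambda_0=0$, and roll out $\pi^E$. Then $\nu_0=\rho$ and $\Lambda\le1$. Averaging over the data,
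$$\Pr(\zeta_1\le\tau)\le H\sum_s\rho^E(s)e^{-n\rho^E(s)}\le\frac{HS}{en}.\tag{12}$$
Since $k\le5$ and $kL\le25$, (11) gives the claimed bound.

Finally, an empirical distribution of $N$ samples on at most $J_0$ points has expected total variation error at most $\frac12\sqrt{J_0/N}$, by Cauchy–Schwarz. Take $J_0=SA$, or $J_0=S$ for a deterministic expert. ∎

### A.5 Proof of Corollary 4.1

Behavior cloning agrees with a deterministic expert until it reaches a state with no recorded expert action. The calculation in (12), with $N$ in place of $n$, bounds its expected gap by $2HS/(eN)$. Every gap is at most $2$. Running whichever of cloning and COBRA has the smaller guarantee proves the upper bound.

Theorem 4.1 matches this directly when $\eta\le kS/n$. If $M=0$ and $\eta>kS/N$, both expressions equal $\min\{1,HS/N\}$. ∎

### A.6 Proof of Theorem 5.1

**Lower bound.** Use the corridor family with $m=\lceil L_Q\rceil$ and $q=q_m$, so that $kq\le1/16$. Let $E_i$ be the event that corridor $i$ is untouched and no rollout acts at $d_i$. Observations in $E_i$ have the same probability under both values of $\theta_i$.

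Given data that leave corridor $i$ untouched, (3) applies to each rollout conditionally on the earlier ones. The probability that some rollout acts at $d_i$ is thus $0$ if $m=k$, and at most $Qe^{-m}/16\le1/16$ otherwise. Hence $\Pr(E_i)\ge1/4$, and Lemma A.1 gives (4) with $L_Q$ in place of $L$.

Bound (6) also holds, because the dynamics of that family do not depend on $\theta$. The larger of the two bounds proves the claim.

**Upper bound.** Put
$$\Gamma=SAH(N+M),\qquad\eta=Q^{-1/8},\qquad\epsilon_0=\frac\eta{4k^2},\qquad n_0=\Big\lceil\frac{S+\log(SAQ)}{\epsilon_0^2}\Big\rceil.$$
Call a pair *known* once it has been simulated $n_0$ times. At a known pair, let $\widehat T$ be the empirical law of its first $n_0$ outcomes. At other pairs, let it be a self-loop. Apply Hoeffding's inequality with a union bound over pairs and subsets of states. With probability at least $1-1/Q$, every pair that becomes known has error at most $\epsilon_0$.

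Repeat the following step while budget remains. If some admissible start and policy act at an unknown pair within $k$ steps with probability at least $\eta/(2k)$ under $\widehat T$, run that rollout in the simulator. Otherwise stop.

As long as all known pairs have error at most $\epsilon_0$, two facts hold.

- If the procedure stops, the model is $(k,\eta)$-accurate, since $k\epsilon_0+k\cdot\eta/(2k)\le\eta$.
- Each rollout samples an unknown pair with conditional probability at least $\eta/(2k)-k\epsilon_0=\eta/(4k)$. This follows by coupling $T$ and $\widehat T$ until the first unknown pair.

After at most $SAn_0$ such successes, every pair is known and the procedure stops. The assumption $Q\ge\Gamma^{16}$ gives $Q^{5/8}\ge512\,S^2Ak^5\log Q$, and hence
$$\frac{Q\eta}{4k}\ge\frac{128\,S^2Ak^4\log Q}{\eta^2}\ge2SAn_0.$$
By the Chernoff bound, a $\mathrm{Bin}(Q,\eta/(4k))$ variable is below $SAn_0$ with probability at most $e^{-SAn_0/4}\le1/Q$. So with probability at least $1-2/Q$, we obtain a $(k,\eta)$-accurate model within the budget.

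Run COBRA on the resulting model. Inequality (11) holds for every accurate model, and $\zeta_1$ and the bound on $\Lambda$ do not depend on the model. The bound of Theorem 4.2 therefore applies, with an additional $4/Q$ for the failure event.

Both $4/Q$ and $H\eta/k$ are at most $\sqrt{S/N}$. Also $S/(n\eta)\ge Q^{1/8}/\Gamma\ge Q^{1/16}$, so $L\ge L_Q/16$. Choosing between this learner and behavior cloning, as in Appendix A.5, completes the proof. ∎
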